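# Exact Doublethink: finite-sample familywise error control by Bayesian model averaging under a known random design

Claude

*Autonomous unpublished manuscript*

## Abstract

Fryer, Arning and Wilson showed that thresholding model-averaged posterior odds is a closed testing procedure. Their expression for its familywise error rate (FWER) is asymptotic, generally pointwise, and subject to inflation when variables are correlated. Here we obtain finite-sample control when the explanatory variables are random with a known distribution, the error rate being averaged over that distribution. We split the variables into independent sources. Any likelihood and any prior then generate a Bayesian model whose posterior odds test all $2^\nu$ groups of $\nu$ variables, at threshold $\tau$, with strong-sense FWER at most $(e-1)/\tau$, whatever the distribution of the outcome. For normal sources, ordinary spike-and-slab regression with a flat prior on the error variance obeys the same kind of bound. In sparse normal linear models with polynomially many independent normal variables, it attains the optimal detection boundary, including the constant. For normal Markov chains, twice the Bonferroni sample size suffices. Finally, for independent or split normal variables, we prove that the chi-squared level of the original linear-model Doublethink test holds asymptotically and uniformly over outcome distributions, with no minimum effect size. The number of variables may exceed the sample size, provided the prior is sparse and model size is capped.

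*Keywords*: Bayesian model averaging, closed testing procedure, e-values, familywise error rate, model-X, randomization

## 1. Introduction

Whether a variable appears to affect an outcome depends on the other variables in the model. Bayesian model averaging accounts for this, and one posterior distribution answers the question for every variable and every group of variables. Fryer, Arning and Wilson (2025; hereafter FAW) observed that these answers form a closed testing procedure (Marcus, Peritz and Gabriel, 1976). Their Doublethink method uses one threshold on the posterior odds to control both the Bayesian false discovery rate (FDR) and the frequentist FWER.

The difficulty lies in the level of control. FAW give a large-sample level that is pointwise in the parameters, and uniform in a two-variable model with a minimum effect size. They also show that a weak effect can inflate the odds for a correlated null variable at every sample size, and they identify finite-sample inflation as their principal concern. Such non-uniformity is typical of sparse methods (Leeb and Pötscher, 2008).

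Finite-sample tests are available when the distribution of the explanatory variables is known, as in randomized experiments. This is the model-X setting of Candès et al. (2018). Ahn, Lin and Mei (2023) place posterior quantities inside conditional randomization tests to control the frequentist FDR. Grünwald, Henzi and Lardy (2024) obtain an e-value for one conditional independence hypothesis by dividing a likelihood by its average over the tested variables. Closed tests have been built from e-values (Vovk and Wang, 2021; Hartog and Lei, 2025) and from knockoffs (Li, Maathuis and Goeman, 2024). In these approaches the multiplicity guarantee comes from a frequentist procedure applied to the statistics. Lin and Tokdar (2026) control posterior and frequentist FDRs together, in a two-groups model with known densities.

In this paper we show that, in the model-X setting, the posterior odds of a single Bayesian model can supply the whole guarantee. We first give finite-sample FWER control for arbitrary likelihoods and priors (Theorem 1 and Corollary 1), and for ordinary linear regression on normal sources (Theorem 2). We then show that this control can be had at the optimal detection boundary (Theorem 3), and that it can avoid the Bonferroni penalty among correlated variables (Example 4). Lastly, we turn FAW's pointwise chi-squared level into a uniform one for normal designs (Theorem 4).

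## 2. Correlated variables can be split into independent sources

**Definition 1 (Regression problem with a random design).** We observe an outcome $y$ and a random $n\times\nu$ matrix $x$. For $S\subseteq\{1,\dots,\nu\}$, the null hypothesis $H_S$ states that $y$ is independent of the columns $x_S$ given the other columns $x_{-S}$. In a normal linear model with a nonsingular normal design, this means $\beta_S=0$.

The FWER is the probability of rejecting at least one true $H_S$. It is taken over $x$, $y$ and any auxiliary randomization.

**Definition 2 (Splitting).** A splitting of $x$ consists of a background variable $z$ and finitely many *sources* $u_\ell$, each with a *footprint* $B_\ell\subseteq\{1,\dots,\nu\}$, such that:

1. given $z$, the sources are independent;
2. each column $x_j$ is a function of $z$ and of the sources whose footprints contain $j$;
3. $(z,u)$ is independent of $y$ given $x$.

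The last condition holds whenever $(z,u)$ is simulated from $x$ without using $y$. We write $N(S)=\{\ell:B_\ell\subseteq S\}$ for the sources that lie inside $S$.

**Example 1 (Independent variables).** If the columns, or blocks of columns, are independent, they serve as the sources and nothing is simulated.

**Example 2 (Correlated normal variables).** Let the rows of $x$ be independent $\mathcal N(0,\Sigma)$, with $\Sigma$ known and nonsingular. Write $\Sigma=\sum_\ell D_\ell$, where $D_\ell$ is positive semidefinite and vanishes outside $B_\ell\times B_\ell$. Consider independent matrices $u_\ell$ with independent $\mathcal N(0,D_\ell)$ rows. Drawing them from their conditional distribution given $\sum_\ell u_\ell=x$ gives a splitting. Related decompositions underlie Gaussian knockoffs (Candès et al., 2018) and data fission (Leiner et al., 2025).

There is a default choice for any family of groups $B$, overlapping or not. Let $C_B=\{(\Sigma^{-1})_{BB}\}^{-1}$, padded with zeros, be the covariance of the variables in $B$ given the rest. Then $P_B=\Sigma^{-1/2}C_B\Sigma^{-1/2}$ is an orthogonal projection. Put
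$$
\lambda=\Big\|\sum_B P_B\Big\|_{\rm op},\qquad D_B=\frac{C_B}{\lambda},\qquad D_0=\Sigma-\sum_B D_B. \tag{1}
$$
The remainder $D_0$ is positive semidefinite, and we give it the full footprint.

Since $P_BP_{B'}=0$ whenever $(\Sigma^{-1})_{BB'}=0$, the constant $\lambda$ is at most the number of colours needed to separate interacting groups. For single variables, $\lambda=1$ under independence, and $\lambda\le2$ for a Markov chain or tree, however strong the correlation. For $J$ partitions of a chain into intervals, $\lambda\le 2J$.

**Example 3 (Any known distribution of independent rows).** Draw a knockoff copy $\tilde x$ (Candès et al., 2018). Let $z$ record the unordered pairs $\{x_{ij},\tilde x_{ij}\}$, and let $u_j=x_j$, with footprint $\{j\}$. By swap invariance, given $z$ the entries of $x$ are independent uniform draws from their pairs, so this is a splitting. Its usefulness depends on how much $\tilde x$ differs from $x$.

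**Lemma 1 (Null sources keep their distribution).** Let $N^*$ be the union of $N(S)$ over all true $H_S$. Given $(y,z,u_{-N^*})$, the sources in $N^*$ are independent, with their distributions given $z$.

*Proof.* For a set $A$ of sources, let $\mathbb E_A$ denote expectation given $(z,u_{-A})$. Condition 1 gives $\mathbb E_A\mathbb E_{A'}=\mathbb E_{A\cup A'}$.

For bounded $f$, let $F=\mathbb E[f(y)\mid z,u]$, which equals $\mathbb E[f(y)\mid x]$ by conditions 2 and 3. If $H_S$ is true, $F$ is a function of $x_{-S}$, and hence of $(z,u_{-N(S)})$. Thus $\mathbb E_{N(S)}F=F$. Composing these identities gives $\mathbb E_{N^*}F=F$. So $y$ is independent of $u_{N^*}$ given $(z,u_{-N^*})$, and condition 1 completes the proof. ∎

## 3. Model averaging over sources controls the familywise error rate in finite samples

**Definition 3 (Compatible models).** A model is a pair $(\theta,s)$, where $\theta$ is a parameter and $s$ is the set of sources in use. Its likelihood $m(\theta,s)\ge0$ depends on the data only through $(y,z,u_s)$. The models are *compatible* if, for all disjoint $s$ and $t$,
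$$
\int m(\theta,s\cup t)\,\mathrm dP(u_t\mid z)\le m(\theta,s). \tag{2}
$$
Relating submodels by marginalization is an established way to choose priors (Dawid and Lauritzen, 2001). Here we use it to obtain a frequentist guarantee.

**Definition 4 (Model-averaged test).** Take any prior $\Pi$ on $\theta$, and inclusion odds $\mu_\ell(\theta)\ge0$ satisfying
$$
\prod_\ell\{1+\mu_\ell(\theta)\}\le 1+M\qquad\text{for all }\theta .
$$
Give $(\theta,s)$ prior weight proportional to $\mu^s(\theta)\,\mathrm d\Pi(\theta)$, where $\mu^s=\prod_{\ell\in s}\mu_\ell$. The posterior odds that a source in $N$ is in use are
$$
\mathrm{PO}(N)=\frac{\sum_{s\cap N\ne\emptyset}\int\mu^s(\theta)\,m(\theta,s)\,\mathrm d\Pi(\theta)}{\sum_{s\cap N=\emptyset}\int\mu^s(\theta)\,m(\theta,s)\,\mathrm d\Pi(\theta)}. \tag{3}
$$
We set the ratio to zero if its numerator is zero or its denominator is infinite. The test rejects $H_S$ when $\mathrm{PO}_S:=\mathrm{PO}(N(S))\ge\tau$.

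**Theorem 1 (Simultaneous Bayesian and frequentist control in finite samples).** For any splitting, any compatible models and every conditional distribution of $y$ given $x$,
$$
\mathbb E\Big[\max_{S:\,H_S\text{ true}}\mathrm{PO}_S\Big]\le M,\qquad\text{so that}\qquad \mathrm{FWER}\le \frac M\tau .
$$
Rejection of $H_S$ implies rejection for every larger group. Under the model of Definition 4, whenever the posterior is proper, each discovery that a source inside $S$ is in use has local Bayesian FDR at most $1/(1+\tau)$.

*Proof.* Enlarging $N$ moves terms from the denominator of (3) to the numerator. This gives the statement about larger groups, as in FAW's Theorem 1. It also bounds the maximum by $\mathrm{PO}(N^*)$.

Condition on $(y,z,u_{-N^*})$. This fixes the denominator $\mathcal D$ of $\mathrm{PO}(N^*)$. Each set in the numerator is uniquely $s\cup t$, with $s\cap N^*=\emptyset$ and $\emptyset\ne t\subseteq N^*$. By Lemma 1, (2) and Tonelli's theorem, the numerator has conditional expectation at most
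$$
\sum_{s\cap N^*=\emptyset}\int\mu^s(\theta)\,m(\theta,s)\Big[\prod_{\ell\in N^*}\{1+\mu_\ell(\theta)\}-1\Big]\mathrm d\Pi(\theta)\le M\mathcal D .
$$
Hence $\mathbb E\,\mathrm{PO}(N^*)\le M$, and Markov's inequality bounds the FWER. The local FDR is $1/(1+\mathrm{PO}_S)$. ∎

The proof never requires the posterior to find the right null model, which is why weak effects and misspecification do no harm. With $M=1$ and $\tau=1/\alpha$, both error rates are at most $\alpha$.

**Corollary 1 (Every Bayesian regression has an exact version).** Let $q_\theta(y\mid x)$ be any likelihood, $\Pi$ any prior, and $T(\theta)$ the set of sources on which $q_\theta$ depends. Set
$$
m(\theta,s)=\int q_\theta(y\mid x)\,\mathrm dP(u_{-s}\mid z),
$$
with $\mu_\ell(\theta)=1/|T(\theta)|$ for $\ell\in T(\theta)$, and $\mu_\ell(\theta)=0$ otherwise.

(a) For all $n$ and $\nu$ and every outcome distribution, $\mathrm{FWER}\le(e-1)/\tau$.

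(b) Fix $\nu$. Suppose the rows of $(y,z,u)$ are independent and identically distributed, the likelihood is a product over rows, and the data follow $q_{\theta_0}$. Suppose every Kullback–Leibler neighbourhood of $\theta_0$ has positive prior mass. If the per-row conditional mutual information $I_S=I(y;u_{N(S)}\mid z,u_{-N(S)})$ is finite, then
$$\log(1+\mathrm{PO}_S)\ge nI_S-o_P(n).$$

*Proof.* (a) Condition (2) holds with equality, and $(1+1/k)^k\le e$ for all $k\ge1$.

(b) Let $q^*$ be the true density of $y$ given $(z,u_{-N(S)})$. The denominator of (3) does not involve $u_{N(S)}$ and has integral at most $e$ over $y$. By Markov's inequality it is $O_P(1)\,q^*$. Numerator plus denominator is at least $\int\mu^{T(\theta)}q_\theta\,\mathrm d\Pi$, which is at least $q_{\theta_0}e^{-o_P(n)}$ by the lower bound of Schwartz (1965). Finally, $\log(q_{\theta_0}/q^*)=nI_S+o_P(n)$ by the law of large numbers. ∎

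For independent variables, $I_S$ is the largest growth rate possible for an e-value designed for $H_S$ alone (Grünwald et al., 2024, Theorem 3). One posterior therefore attains it for all groups at once.

In linear regression, no integration over sources is needed.

**Theorem 2 (Ordinary spike-and-slab regression is exactly valid).** Let $n\ge3$. Let the sources be independent matrices, each with independent, identically distributed, centred normal rows. Their covariances need not be known.

Regress $y$ on all $p$ columns of the sources, using normal errors and a flat prior on $\sigma^2$. Let each coefficient be nonzero independently with prior odds $\mu$, and give it any proper slab distribution. Let $\mathrm{PO}_S$ be the usual posterior odds that a source in $N(S)$ has a nonzero coefficient. Then, for every conditional distribution of $y$ given $x$, the conclusions of Theorem 1 hold with
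$$M=(1+\mu)^p-1.$$

*Proof.* Let $\theta_\ell$ be the coefficient vector of source $\ell$, drawn from its prior conditioned to be nonzero. A source with $p_\ell$ columns has inclusion odds $(1+\mu)^{p_\ell}-1$, which gives the stated $M$. Integrating out $\sigma^2$ gives, up to a common constant,
$$
m(\theta,s)=\kappa\Big(y-\sum_{\ell\in s}u_\ell\theta_\ell\Big),\qquad \kappa(r)=\|r\|^{-(n-2)} .
$$
This is the Newtonian potential in $\mathbb R^n$. Newton's shell theorem states that, for $V$ uniform on the centred sphere of radius $R$,
$$
\mathbb E\,\kappa(r-V)=\max(\|r\|,R)^{-(n-2)}. \tag{4}
$$
The vector $\sum_{\ell\in t}u_\ell\theta_\ell$ is spherically symmetric, so (4) implies (2). ∎

The posterior is proper for almost every $y$, because $\kappa$ is locally integrable. For independent blocks of normal variables, Theorem 2 justifies FAW's advice to test correlated variables as indivisible groups. Example 2 extends it to every known nonsingular $\Sigma$.

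## 4. Exact control is compatible with optimal power

**Definition 5 (Default test).** In Theorem 2, use a splitting from Example 2. Drop columns with zero variance and scale the others to unit variance. Take $\mu=1/p$, $\tau=(e-1)/\alpha$, and the slab density
$$g(t)=\frac1{2\pi|t|(1+\log^2|t|)}.$$
This test has FWER at most $\alpha$ for every $n\ge3$ and every outcome distribution.

**Theorem 3 (Detection boundary).** Fix $\alpha\in(0,1)$, $\sigma>0$, $A\ge1$ and $\epsilon\in(0,1)$, and let $n\to\infty$. Suppose $y=x\beta+\sigma\varepsilon$ with independent standard normal errors. Suppose that $n^{1/A}\le p\le n^A$, and that the standardized source columns have $k=o(n/\log n)$ nonzero coefficients, each at most $n^A$ in absolute value.

Consider a source $\ell$ with $q\ge1$ nonzero coefficients, and put $d^2=\beta^TD_\ell\beta$. The default test rejects $H_{B_\ell}$ with probability tending to one in either of these cases:

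(a) $q=1$ and $nd^2\ge(2+\epsilon)\sigma^2\log p$;

(b) $nd^2\ge Cq\sigma^2\log n$, where $C$ depends only on $A$.

Conversely:

(c) Let the variables be independent standard normal, let $\nu\to\infty$, and let $nb^2\le(2-\epsilon)\sigma^2\log\nu$. Write $P_j$ for the model whose only nonzero coefficient is $\beta_j=b$. Every procedure with FWER at most $\alpha$ satisfies
$$\frac1\nu\sum_jP_j(\text{reject }H_{\{j\}})\le\alpha+o(1).$$

*Proof.* See Appendix A. ∎

For independent variables, $p=\nu$ and $d^2=\beta_j^2$, so (a) and (c) match. No minimum size is imposed on the other effects. For correlated variables, splitting by (1) into single variables gives the sufficient condition
$$
n\beta_j^2\operatorname{Var}(x_{ij}\mid x_{i,-j})\ge(2+\epsilon)\,\lambda\,\sigma^2\log\nu .
$$
This is $\lambda$ times the large-sample threshold of Bonferroni-corrected tests in the full model, and it applies when $\nu\gg n$. Part (b) lets the same analysis detect a group whose members cannot be told apart.

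The parameter-dependent odds in Corollary 1 can also do much better than Bonferroni correction.

**Example 4 (Resolving a cluster without a multiplicity penalty).** Let the variables form independent clusters of a fixed size, at least two. For $j$ in cluster $C$, let $x_j=\sqrt\rho\,z_C+\sqrt{1-\rho}\,u_j$, with independent standard normal entries and $\rho\ge1/2$.

Apply Corollary 1 to the model $y=bx_\theta+\varepsilon$, with $\theta$ uniform on $\{1,\dots,\nu\}$ and $b\in(0,1]$ known. Suppose this model holds with $\theta=j$, and that
$$
nb^2\gg\log\nu,\qquad 1\ll nb^2(1-\rho)\ll\log\nu .
$$
Then $H_{\{j\}}$ is rejected with probability tending to one, whereas every test of $H_{\{j\}}$ with size $\alpha/\nu$ has power tending to zero.

*Proof.* Divide each likelihood in (3) by the true density of $y$ given $(z,u_{-j})$. In the denominator, the boundedly many ratios from the cluster of $j$ have mean one, so their sum is $O_P(1)$.

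Two normal densities with variances at most 2 and means differing by $\Delta$ have Hellinger affinity at most $e^{-\Delta^2/16}$. The square root of each remaining ratio therefore has mean at most $(1+\rho b^2/8)^{-n/2}$. There are fewer than $2\nu$ of them, so their sum is $o_P(1)$.

The logarithm of the numerator ratio has mean $\frac n2\log\{1+b^2(1-\rho)\}$ and variance at most $nb^2(1-\rho)$. Hence $\mathrm{PO}_{\{j\}}\to\infty$ in probability.

For the comparison, $\operatorname{Var}(x_{ij}\mid x_{i,-j})\le2(1-\rho)$. Drawing $y$ from its distribution given $x_{-j}$ thus gives a null model within Kullback–Leibler divergence $nb^2(1-\rho)$ of the truth. By data processing, a test of size $\alpha/\nu$ has power at most $\{nb^2(1-\rho)+\log2\}/\log(\nu/\alpha)\to0$. ∎

## 5. The chi-squared level of Doublethink holds uniformly under a normal design

Theorem 2 bounds the FWER by about $p\mu/\tau$ when $p\mu$ is small. FAW's level is smaller by a factor of order $\sqrt{h/n}$, up to logarithms, where $h$ is their prior precision. We now show that this sharper level is also uniformly valid, for their own statistic.

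**Definition 6 (Doublethink with a cap on model size).** For a set $s$ of columns among $u_1,\dots,u_p\in\mathbb R^n$, let $\mathrm{RSS}_s$ be the least-squares residual sum of squares. FAW's odds in the normal linear model with unknown variance are
$$
O_s=c^{|s|}\left(\frac{\mathrm{RSS}_\emptyset}{\mathrm{RSS}_s}\right)^{a/2},\qquad c=\mu\sqrt{\xi_n},\quad a=n(1-\xi_n),\quad \xi_n=\frac h{n+h}.
$$
For an integer $K\ge1$, average over models with at most $2K$ columns, all assumed to have $\mathrm{RSS}_s>0$. Let $\mathrm{PO}^K(N)$ be the posterior odds of the event
$$\{s\cap N\ne\emptyset\ \text{ and }\ |s|\le K\}.$$
These odds increase with $N$ and never exceed the odds of $\{s\cap N\neq\emptyset\}$, so Bayesian FDR control is retained. For $K\ge p$ they are exactly FAW's model-averaged odds.

Write $G(v)=\Pr(\chi_1^2\ge2\log v)$, so that $G(v)\sim1/(v\sqrt{\pi\log v})$ as $v\to\infty$.

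**Theorem 4 (Uniform model-averaged Wilks theorem).** Fix $h,\tau>0$ and $\epsilon\in(0,1)$, and put $L=\log(\tau/c)$. Suppose that, as $n\to\infty$,
$$
L\to\infty,\qquad p\le e^{(1-\epsilon)L},\qquad KL+L^3=o(n). \tag{5}
$$
Suppose that, given $y$ and the other columns, the columns in $N$ are independent $\mathcal N(0,I_n)$ vectors, up to scale. Then
$$
\Pr\{\mathrm{PO}^K(N)\ge\tau\mid y,u_{-N}\}\le\{1+o(1)\}\,|N|\,G(\tau/c),
$$
uniformly in $N$, $y$ and $u_{-N}$. When $N$ contains all the columns, the probability is asymptotic to $p\,G(\tau/c)$.

*Proof.* The null models that carry weight have nearly parallel residuals. A tail bound based on Gaussian isoperimetry then controls the average of their likelihood ratios, however many there are. See Appendices B and C. ∎

**Corollary 2 (Uniform strong-sense FWER of Doublethink).** Let $x$ have independent $\mathcal N(0,\Sigma)$ rows, with $\Sigma$ nonsingular.

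- If $\Sigma$ is diagonal, use the $p=\nu$ columns $u_j=x_j$.
- Otherwise assume $\Sigma$ is known. Use (1) with single variables to write $x_j=z_j+u_j$, treating the remainder $z$ as background, and use all $p=2\nu$ columns.

Reject $H_S$ when $\mathrm{PO}^K(\{u_j:j\in S\})\ge\tau$. Under the conditions of Definition 6 and (5), uniformly over conditional distributions of $y$ given $x$,
$$
\mathrm{FWER}\le\{1+o(1)\}\Pr\left(\chi^2_1\ge2\log\frac{\tau}{\nu\mu\sqrt{\xi_n}}\right).
$$

*Proof.* By Lemma 1 and monotonicity, Theorem 4 bounds the FWER by $\{1+o(1)\}\nu G(\tau/c)$. Also $\nu G(\tau/c)/G\{\tau/(\nu c)\}\sim\sqrt{1-(\log\nu)/L}\le1$. ∎

The right-hand side is the level in FAW's Theorem 3. For fixed $\nu$ and $\mu$, condition (5) holds with $K=p$, so no cap is needed. It also holds when $\nu$ grows as any power of $n$, $\mu\asymp1/\nu$ and $K=o(n/\log n)$.

## 6. Discussion

FAW trace persistent inflation to null models that omit a weak effect, which then passes to a correlated null variable. Independence of the sources closes this route. An omitted effect enlarges the residual, but the null sources remain independent of that residual. This holds in every null model at once, so it does not matter which ones the posterior favours. Independence is also what allows the e-values of Grünwald et al. (2024) to be assembled into one posterior: averaging over one set of sources and then another is the same as averaging over their union.

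The results have limitations.

- The FWER averages over the design and is not conditional on the observed $x$.
- Unless the variables form independent normal blocks, their distribution must be known.
- Splitting adds simulation randomness, and the factor $\lambda$ can be large when many variables share a near-linear dependency. We have not shown that $\lambda$ is necessary.
- The Bayesian guarantee refers to the model over sources. An analyst who also wants local FDR control under an original, unsplit prior can report only the groups rejected by both analyses, which preserves the FWER bound.
- The sharp power and chi-squared results concern linear models with normal sources, and all the results assume exact computation of the odds.

Within these limits, one threshold on one posterior distribution controls both error rates in finite samples, for groups of variables chosen after seeing the data.

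## Appendix A. Proof of Theorem 3

*Step 1. Write the odds as a posterior average.* Let $U$ be the standardized columns of source $\ell$, with true coefficients $\theta$. Let $U'$ and $\theta'$ denote the other columns and coefficients. Put
$$r_0=U\theta+\sigma\varepsilon,\qquad \varsigma^2=\sigma^2+d^2 .$$
Then $r_0\sim\mathcal N(0,\varsigma^2I_n)$ is independent of $U'$. For coefficients $\gamma$ on $U'$, the residual is $r=r_0+\Delta$, where $\Delta=U'(\theta'-\gamma)$.

Let $\Pi'$ be the prior on $\gamma$, and let $w$ be the probability measure proportional to $\kappa(r)\,\mathrm d\Pi'(\gamma)$. Then
$$
\mathrm{PO}_{B_\ell}\ge\mathrm{PO}(\{\ell\})\ge\iint\frac{\kappa(r-Ub)}{\kappa(r)}\,\mathrm d\pi(b)\,\mathrm dw(\gamma), \tag{A1}
$$
where $\pi$ has density $p^{-q}\prod_i g(b_i)$ on vectors with the same support as $\theta$. The density $g$ decreases in $|t|$, because $t(1+\log^2t)$ has derivative $(1+\log t)^2$.

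*Step 2. The null posterior concentrates.* Fix a small $\delta>0$. We show that $w(\|\Delta\|\le\delta\|r_0\|)\to1$ in probability. Each random bound in this step holds with probability tending to one.

All columns have norm at most $2\sqrt n$, and $\|r_0\|\ge\varsigma\sqrt n/2$. Suppose $\gamma$ has the support of $\theta'$ and is within $n^{-3}$ of it in each coordinate. Then $\|\Delta\|\le\|r_0\|/n$, so $\kappa(r)\ge\kappa(r_0)/e$. Such $\gamma$ have prior mass $e^{-O(k\log n)}$. Hence
$$
\int\kappa(r)\,\mathrm d\Pi'\ge\kappa(r_0)\,e^{-o(n)}. \tag{A2}
$$

Let $K_n=\lceil a_0n/\log n\rceil$, with $a_0=\delta^2/(800A)$. Supports of size at least $K_n$ have prior mass at most $1/K_n!\le e^{-a_0n/2}$. Applying (4) to the direction of $r_0$ gives $\mathbb E[\kappa(r)/\kappa(r_0)\mid U']\le1$ for every $\gamma$. By Markov's inequality, these supports contribute at most $\kappa(r_0)e^{-a_0n/4}$ to the integral in (A2).

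For smaller supports, $\Delta$ lies in one of at most $(p+1)^{K_n}\le e^{2Aa_0n}$ subspaces. These are determined by $U'$ and have dimension at most $K_n+k=o(n)$. The projection of $r_0$ on any one of them has norm above $\delta\varsigma\sqrt n/8$ with probability at most $e^{-\delta^2n/200}$. A union bound gives
$$|\langle r_0,\Delta\rangle|\le\tfrac14\delta\|r_0\|\|\Delta\|$$
for all such $\gamma$. If also $\|\Delta\|>\delta\|r_0\|$, then $\|r\|^2\ge(1+\delta^2/2)\|r_0\|^2$, so $\kappa(r)/\kappa(r_0)$ is exponentially small in $n$. Comparison with (A2) proves the claim.

*Step 3. Adding the source improves the fit.* Let $\mathcal B$ be the box $|b_i-\theta_i|\le\delta d/q$ on the support of $\theta$. For $b\in\mathcal B$, the entries of $U(b-\theta)$ have standard deviation at most $\delta d$. Normal regression therefore gives
$$Ub=c_br_0+\zeta_b,\qquad c_b\ge(1-\delta)d^2/\varsigma^2 .$$
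Here $\zeta_b$ is independent of $(r_0,U')$, and its entries are independent centred normal with standard deviation at most $(1+\delta)d$.

With probability tending to one, $\|r_0\|^2/(n\varsigma^2)$ lies within $\delta$ of 1. The event $\|Ub\|^2\le(1+\delta)^3nd^2$ also has probability tending to one, uniformly in $b$. Neither event involves $\gamma$.

Now condition on $(r_0,U')$, which fixes $w$, and take $\gamma$ with $\|\Delta\|\le\delta\|r_0\|$. Then $\langle r,\zeta_b\rangle$ has standard deviation $O(d\varsigma\sqrt n)$. This is $o(nd^2)$, because $nd^2\to\infty$. So, with probability tending to one,
$$
\frac{\|r\|^2-\|r-Ub\|^2}{\|r\|^2}=\frac{2\langle r,Ub\rangle-\|Ub\|^2}{\|r\|^2}\ge\{1-O(\delta)\}\frac{d^2}{\varsigma^2}.
$$
By Step 2 and Fubini's theorem, the pairs $(\gamma,b)$ for which this fails have expected mass $o(1)$ under the product of $w$ and $\pi(\cdot\mid\mathcal B)$. Using $(1-v)^{-1}\ge e^v$ in (A1), we obtain, with probability tending to one,
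$$
\mathrm{PO}_{B_\ell}\ge\tfrac12\,\pi(\mathcal B)\exp\left[\{1-O(\delta)\}\frac{nd^2}{2\varsigma^2}\right]. \tag{A3}
$$

*Step 4. Conclude (a) and (b).* The ratio $d^2/\varsigma^2$ increases with $d$, and $q\log n=o(n)$. Thus $nd^2/\varsigma^2$ is at least $\{2+\epsilon-o(1)\}\log p$ in case (a), and at least $\{C-o(1)\}q\log n$ in case (b).

In case (a), the nonzero coefficient has absolute value $d\in[n^{-1/2},n^A]$. Therefore $\pi(\mathcal B)\ge2\delta d\,g(2d)/p=p^{-1-o(1)}$. In case (b),
$$\pi(\mathcal B)\ge\left\{\frac{2\delta d\,g(2n^A)}{pq}\right\}^q\ge n^{-(2A+3)q}.$$
Taking $C=4A+7$ and $\delta$ small, (A3) diverges in both cases.

*Step 5. Prove (c).* We use the standard truncated second moment argument (compare Ingster, Tsybakov and Verzelen, 2010). Under $P_0$, let $y\sim\mathcal N(0,(\sigma^2+b^2)I_n)$ be independent of $x$. Given $y$, the ratios $\Lambda_j=\mathrm dP_j/\mathrm dP_0$ are independent with mean one under $P_0$.

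Under $P_j$, $\log\Lambda_j$ has mean $\frac n2\log(1+b^2/\sigma^2)\le(1-\epsilon/2)\log\nu$ and variance $nb^2/(\sigma^2+b^2)\le2\log\nu$. Put $\Lambda_j'=\Lambda_j\mathbb I(\Lambda_j\le\nu^{1-\epsilon/4})$. Chebyshev's inequality gives $\mathbb E_0(\Lambda_j-\Lambda_j')\to0$. Also
$$\mathbb E_0\operatorname{Var}_0\Big(\nu^{-1}\sum_j\Lambda_j'\,\Big|\,y\Big)\le\nu^{-\epsilon/4}.$$
Hence $\nu^{-1}\sum_jP_j$ and $P_0$ are at total variation distance $o(1)$. Under $P_0$ every hypothesis is true, so the probability of any rejection is at most $\alpha$. ∎

## Appendix B. A tail bound for averaged likelihood ratios

Let $\phi$ and $\bar\Phi$ be the standard normal density and upper tail. For $T>0$, define
$$
\Gamma_T(z)=\frac1{\sqrt{2\pi}}\int_{-T}^Te^{tz-t^2/2}\,\mathrm dt=e^{z^2/2}\Pr\{|z+\mathcal N(0,1)|\le T\},\qquad m_T=\frac{2T}{\sqrt{2\pi}} .
$$

**Lemma 2 (Dimension-free tail bound).** Let $u\sim\mathcal N(0,I_n)$. Let $f(u)=\sum_sw_s\Gamma_T(\langle u,r_s\rangle)$ be a finite sum, with unit vectors $r_s$, weights $w_s\ge0$ and $\sum_sw_s\le1$. Then $\mathbb Ef\le m_T$, and
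$$
\Pr(f>v\,m_T)\le\frac{1+o(1)}{2v\log v}\qquad(v\to\infty),
$$
where the $o(1)$ term depends only on $v$.

Logarithmic improvements of Markov's inequality for Gaussian-smoothed functions are studied by Eldan and Lee (2018). To obtain the constant we use the level-set method of Talenti (1976). We also use Gaussian isoperimetry (Borell, 1975): a set of Gaussian measure $\bar\Phi(z)$ has Gaussian surface area at least $\phi(z)$.

*Proof.* The mean bound follows from Tonelli's theorem. Assume $f\ne0$. Integration by parts in $t$ gives
$$\Gamma_T''(z)-z\Gamma_T'(z)=\Gamma_T(z)-m_Te^{-T^2/2}\cosh(Tz).$$
So $u\cdot\nabla f-\nabla^2 f$ is bounded above by a nonnegative function with mean at most $m_T$. Multiply by $(\min(f,b')-b)_+$, where $b<b'$, and apply Gaussian integration by parts:
$$\mathbb E[\|\nabla f\|^2;\ b<f<b']\le(b'-b)\,m_T .$$

Write $P(b)=\Pr(f>b)=\bar\Phi(z(b))$. Isoperimetry, the co-area formula and the Cauchy–Schwarz inequality give
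$$
\int_b^{b'}\phi(z(v))\,\mathrm dv\le\mathbb E[\|\nabla f\|;\ b<f<b']\le\sqrt{(b'-b)\,m_T\{P(b)-P(b')\}} .
$$
For $b\ge2m_T$ we have $0<P(b)\le1/2$, so $0\le z(b)<\infty$. Letting $b'\downarrow b$ gives $z'(b)/\phi(z(b))\ge1/m_T$ for almost every such $b$.

Put $\Psi(z)=\int_0^z\mathrm dt/\phi(t)$. The function $\Psi(z(b))$ is nondecreasing, so integration gives $\Psi(z(vm_T))\ge v-2$. Finally, as $z\to\infty$,
$$\bar\Phi(z)\sim\frac1{z^2\Psi(z)},\qquad z^2\sim2\log\Psi(z).\qquad∎$$

## Appendix C. Proof of Theorem 4

Condition on $y$ and $u_{-N}$, and assume $N\ne\emptyset$. All estimates are uniform in these quantities. Call an event *negligible* if its probability is $o\{|N|G(e^L)\}$, where $G(e^L)\asymp e^{-L}/\sqrt L$. Fix a small $\delta>0$.

For $s\cap N=\emptyset$, let $Q_s$ project onto the orthogonal complement of the columns in $s$, and put $r_s=Q_sy/\|Q_sy\|$. Let $w_s\propto O_s$ sum to one over such $s$ with $|s|\le2K$. These objects are fixed by the conditioning. With $R_{s,t}=(\mathrm{RSS}_s/\mathrm{RSS}_{s\cup t})^{a/2}$,
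$$
\mathrm{PO}^K(N)\le\sum_{\substack{\emptyset\ne t\subseteq N\\|t|\le 2K}}c^{|t|}\sum_{\substack{s\cap N=\emptyset\\|s|\le K}}w_sR_{s,t}. \tag{C1}
$$

*Step 1. Discard models with tiny weight.* We use a standard bound (Davidson and Szarek, 2001). An $n'\times q$ standard normal matrix has least singular value at least $\sqrt{n'}-\sqrt q-v$, except with probability $e^{-v^2/2}$. Likewise, a standard normal $q$-vector has norm at most $\sqrt q+v$, except with probability $e^{-v^2/2}$.

There are at most $e^{4KL}$ pairs $(s,t)$. Take $v=4\sqrt{KL}$. Then there is an event $E$, with $\Pr(E^c)\le2e^{-4KL}$, on which all pairs satisfy
$$u_t^TQ_su_t\succeq\{1-o(1)\}nI,\qquad\|u_t^Tr_s\|\le5\sqrt{KL}.$$
Now $1-\mathrm{RSS}_{s\cup t}/\mathrm{RSS}_s=r_s^Tu_t(u_t^TQ_su_t)^{-1}u_t^Tr_s$. On $E$, therefore,
$$
R_{s,t}\le\exp\left[\{1+o(1)\}\|u_t^Tr_s\|^2/2\right]\le e^{13KL}. \tag{C2}
$$
Models with $w_s<e^{-20KL}$ contribute $o(1)$ to (C1) on $E$, and we discard them. Sums over $s$ now run over the retained models. If there are none, the upper bound is proved.

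*Step 2. The retained residuals are nearly parallel.* For retained $s$ and $s'$, the model $s\cup s'$ has size at most $2K$ and weight at most one. Hence
$$c^K\left(\frac{\mathrm{RSS}_s}{\mathrm{RSS}_{s\cup s'}}\right)^{a/2}\le\frac{w_{s\cup s'}}{w_s}\le e^{20KL}.$$
It follows that
$$\langle r_s,r_{s\cup s'}\rangle=\sqrt{\mathrm{RSS}_{s\cup s'}/\mathrm{RSS}_s}=1-O(KL/n),$$
and likewise for $s'$. Fix one retained residual $r_*$. Every retained residual can then be written
$$
r_s=\sqrt{1-\eta_s^2}\;r_*+\eta_sv_s,\qquad 0\le\eta_s\le\eta=o(1),
$$
with $v_s$ a unit vector orthogonal to $r_*$.

Put $W_t=u_t^Tr_*$ and $V_{s,t}=u_t^Tv_s$. These are standard normal vectors, and $W_t$ is independent of the family $(V_{s,t})_s$. Since $\|u_t^Tr_s\|^2\le(1+\eta)\|W_t\|^2+2\eta\|V_{s,t}\|^2$, (C2) gives an $\eta'=o(1)$ such that, on $E$,
$$
R_{s,t}\le\exp\{(1+\eta')\|W_t\|^2/2+\eta'\|V_{s,t}\|^2\}. \tag{C3}
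$$

*Step 3. Terms with several null columns are negligible.* Put $F_t=\sum_sw_sR_{s,t}$ and $\vartheta=1-\epsilon/4$. By (C3), independence and Jensen's inequality, $\mathbb E[F_t^\vartheta;E]\le C^{|t|}$, where $C$ depends only on $\epsilon$. Subadditivity of $v\mapsto v^\vartheta$ and Markov's inequality give
$$
\Pr\Big(E,\ \sum_{|t|\ge2}c^{|t|}F_t\ge\delta\tau\Big)\le(\delta\tau)^{-\vartheta}\sum_{q\ge2}(C|N|c^\vartheta)^q=O\big(|N|e^{-L-\epsilon L/2}\big).
$$

*Step 4. Approximate the terms with one null column.* For $j\in N$, put $Z_s=\langle u_j,r_s\rangle$, so that $R_{s,j}=(1-Z_s^2/\|Q_su_j\|^2)^{-a/2}$. Define
$$
T_0=\sqrt{2L}+1,\qquad T_1=\frac{T_0+L^{1/4}}{\sqrt{1-\eta^2}},\qquad T=T_1+L^{1/4}\sim\sqrt{2L}.
$$
The event that some $|W_j|$ exceeds $T_0$ is negligible. We work on its complement, intersected with $E$.

Call $(s,j)$ *regular* if $|Z_s|\le4\sqrt L$ and $\|Q_su_j\|^2\ge n-K-6\sqrt{nL}$. Normal and chi-squared tail bounds show that a pair is irregular with probability at most $3e^{-8L}$. By (C3), $R_{s,j}\le\exp(2L+\eta'V_{s,j}^2)$. By Cauchy–Schwarz, irregular pairs contribute $O(e^{-2L})$ to $F_j$ in expectation. For regular pairs, (5) gives
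$$R_{s,j}\le\{1+o(1)\}e^{Z_s^2/2}.$$

Given $Z_s=z$, the variable $W_j$ is normal with mean $\sqrt{1-\eta_s^2}\,z$ and variance $\eta_s^2\le1$. Therefore
$$
\mathbb E\big[e^{Z_s^2/2};\,|Z_s|>T_1,\,|W_j|\le T_0\big]\le\frac2{\sqrt{2\pi}}\int_{T_1}^\infty\bar\Phi\big(\sqrt{1-\eta^2}\,z-T_0\big)\,\mathrm dz=O(e^{-\sqrt L/2}).
$$
Together, irregular pairs and regular pairs with $|Z_s|>T_1$ contribute $O(|N|c\,e^{-\sqrt L/2})$ to (C1) in expectation. The event that they contribute more than $\delta\tau$ is negligible.

For $|z|\le T_1$ we have $e^{z^2/2}\le\{1+o(1)\}\Gamma_T(z)$. Thus, outside a negligible event, $\mathrm{PO}^K(N)\ge\tau$ implies
$$
\sum_{j\in N}f_j\ge(1-3\delta)e^L,\qquad f_j=\sum_sw_s\Gamma_T(\langle u_j,r_s\rangle). \tag{C4}
$$

*Step 5. One large term dominates.* The $f_j$ are independent, with means at most $m_T\sim2\sqrt{L/\pi}$. Put $B=e^{(1-\epsilon/4)L}$. If (C4) holds, at least one of three events occurs.

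1. Some $f_j$ exceeds $(1-4\delta)e^L$. By Lemma 2, this has probability at most
$$\{1+o(1)\}\frac{|N|\,m_T}{2(1-4\delta)Le^L}=\frac{1+o(1)}{1-4\delta}\,|N|\,G(e^L).$$
2. Two of the $f_j$ exceed $B$. This has probability at most $(|N|m_T/B)^2\le|N|m_T^2e^{-L-\epsilon L/2}$, which is negligible.
3. The sum $Y=\sum_jf_j\mathbb I(f_j\le B)$ is at least $\delta e^L$. Since $\mathbb Ee^{Y/B}\le\exp\{(e-1)pm_T/B\}\le2$, this has probability at most $2\exp(-\delta e^{\epsilon L/4})$, which is negligible.

Letting $\delta\downarrow0$ proves the upper bound.

*Step 6. The bound is attained.* Let $N$ contain every column, so that $\emptyset$ is the only null model and $O_\emptyset=1$. By Step 3, outside a negligible event, the denominator of $\mathrm{PO}^K(N)$ is at most $1+\delta\tau$. The numerator is at least $c\max_jR_{\emptyset,j}$.

We have $R_{\emptyset,j}\ge\exp\{aW_j^2/(2\|u_j\|^2)\}$ and $a\ge n-h$. Also $\|u_j\|^2\le n+8\sqrt{nL}$, except with probability $e^{-4L}$. Since $L^3=o(n)$,
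$$\Pr\{R_{\emptyset,j}\ge(1+\delta\tau)e^L\}\ge\frac{1-o(1)}{1+\delta\tau}\,G(e^L).$$
These events are independent over $j$, and $p\,G(e^L)\to0$. Taking their union and letting $\delta\downarrow0$ completes the proof. ∎

## References

Ahn, T., L. Lin and S. Mei (2023). Near-optimal multiple testing in Bayesian linear models with finite-sample FDR control. arXiv:2211.02778.

Borell, C. (1975). The Brunn–Minkowski inequality in Gauss space. *Invent. Math.* 30.

Candès, E., Y. Fan, L. Janson and J. Lv (2018). Panning for gold: 'model-X' knockoffs for high dimensional controlled variable selection. *J. R. Stat. Soc. B* 80.

Davidson, K. and S. Szarek (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. 1.

Dawid, A. P. and S. Lauritzen (2001). Compatible prior distributions. In *Bayesian Methods with Applications to Science, Policy and Official Statistics*.

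Eldan, R. and J. Lee (2018). Regularization under diffusion and anticoncentration of the information content. *Duke Math. J.* 167.

Fryer, H. R., N. Arning and D. J. Wilson (2025). Doublethink: simultaneous Bayesian-frequentist model-averaged hypothesis testing. arXiv:2312.17566.

Grünwald, P., A. Henzi and T. Lardy (2024). Anytime-valid tests of conditional independence under model-X. *J. Amer. Statist. Assoc.* 119. Theorem numbering follows arXiv:2209.12637.

Hartog, W. and L. Lei (2025). Family-wise error rate control with e-values. arXiv:2501.09015.

Ingster, Y., A. Tsybakov and N. Verzelen (2010). Detection boundary in sparse regression. *Electron. J. Stat.* 4.

Leeb, H. and B. Pötscher (2008). Sparse estimators and the oracle property, or the return of Hodges' estimator. *J. Econometrics* 142.

Leiner, J., B. Duan, L. Wasserman and A. Ramdas (2025). Data fission: splitting a single data point. *J. Amer. Statist. Assoc.* 120.

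Li, J., M. Maathuis and J. Goeman (2024). Simultaneous false discovery proportion bounds via knockoffs and closed testing. *J. R. Stat. Soc. B* 86.

Lin, J. and S. Tokdar (2026). Joint frequentist and posterior validity in multiple testing via a betting framework. arXiv:2612.34870.

Marcus, R., E. Peritz and K. Gabriel (1976). On closed testing procedures with special reference to ordered analysis of variance. *Biometrika* 63.

Schwartz, L. (1965). On Bayes procedures. *Z. Wahrsch. Verw. Gebiete* 4.

Talenti, G. (1976). Elliptic equations and rearrangements. *Ann. Scuola Norm. Sup. Pisa* 3.

Vovk, V. and R. Wang (2021). E-values: calibration, combination and applications. *Ann. Statist.* 49.
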